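# Sharp Limits on Local Reconstruction of Interior Ocean Currents under Gaussian Mode Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional network predicts the interior current of an eddy from a small window of surface data. Su et al. (2026) motivate this design by a geostrophic model with independent Gaussian vertical modes and bandable covariances. We determine the worst-case cost of the window in that model, on an unbounded domain with known surface temperature and bounded ratios of interior to surface mode amplitudes. For stationary modes on a grid with covariance tails of order $k^{-\alpha}$, the best predictor of radius $r$ has worst-case excess mean squared error of exact order $r^{-\min(\alpha,3)}$. For stationary modes with dependence range $q\le r$, the order is $(q/r)^3$. Thus faster decorrelation stops helping at exponent three. The upper bounds come from a Jackson-type inequality for Wiener filters that needs no lower bound on the spectrum. Without stationarity there is no uniform rate for noiseless data. With observation noise of small variance $\epsilon$, the worst-case radius needed for a fixed small average excess error is of exact order $\epsilon^{-1/\alpha}$.

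**Keywords:** bandable covariance, geostrophic balance, lower bound, receptive field, Wiener filter.

## 1 Introduction

Currents inside a mesoscale eddy are rarely observed and usually have to be inferred from the surface. Building on the decomposition of Wang et al. (2013), Su et al. (2026) show that independent Gaussian priors on the vertical modes make the conditional mean of the interior current linear in the surface fields. They then remark that bandable covariances make this regression local, and fit it with a convolutional neural network (CNN) whose receptive field is a $7\times7$ square. The remark is not quantified. It leaves open how much accuracy is lost outside the receptive field, and how quickly a larger network could recover it.

Finite-window prediction has a long history. When the spectral density is bounded away from zero, Baxter's inequality transfers the decay of covariances to the error of finite predictors (Baxter, 1962). Boche and Pohl (2005) approximate causal Wiener filters under positivity and Hölder conditions. Yang (2023) treats finite sections of causal filters for positive and for long-memory spectra. Spectral zeros are known to slow one-step forecasting (Ibragimov, 1964). The screening effect of Stein (2002) concerns a different limit, in which observations become dense.

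A second line of work studies the decay of inverse matrices (Demko et al., 1984; Jaffard, 1990). In the same spirit, Young (2026) bounds the depth that convolutional and attention networks need to approximate Gaussian process posteriors. These bounds depend on a condition number. Geostrophic velocities, however, have a singular covariance, because both components derive from one stream function. Bandable covariances on lattices can be estimated by localization (Sun et al., 2026), but that does not settle whether the regression they define is local.

This paper makes two main contributions. First, we find the exact worst-case order of the window error for stationary modes, with no condition number. The bound is attained by tapering the regression weights, and no predictor using the same window has a better worst-case order. To our knowledge, neither the saturation at exponent three nor the inequality behind it was previously known. Second, we show that bandability alone does not give locality. The uniform rate disappears if either stationarity or geostrophic balance is dropped. For nonstationary modes observed with noise, we find the order of the radius at which locality begins.

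Section 2 sets out the model and the questions. Section 3 gives the upper bound, and Section 4 the sharp rates. Section 5 examines noise, nonstationarity and unbalanced flow, and Section 6 discusses the scope of the results. The proofs are in the Supplementary Material (SM), which follows the references.

## 2 Scientific problem, physical model and priors

Let the horizontal domain $\mathbb X$ be the plane $\mathbb R^2$ or the grid $\mathbb Z^2$, and let $|\cdot|$ be the Euclidean norm. For a positive integer $r$, the window is $B_r=\{x\in\mathbb X:|x_1|,|x_2|\le r\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

### 2.1 Geostrophic model

Let $D$ be the gradient on the plane and the centered-difference gradient on the grid. In equation (4.2) of Su et al. (2026), the rotated velocity $\boldsymbol\omega=(v,-u)^\top$ at depth $z$ is a term determined by surface temperature plus
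$$\sum_{i\ge0}F_i(z)\,D\theta_i(x).$$
The $F_i$ are known vertical modes. The $\theta_i$ are centered Gaussian fields, independent of each other and of temperature. We call their joint law the *prior*.

We give every predictor the entire temperature field, so that the temperature term can be subtracted. Fix $z$ and suppose that $F_i(0)\ne0$. The remaining surface and interior currents are
$$Z=\sum_iV_i,\qquad Y=\sum_ia_iV_i,\qquad\text{where }V_i=F_i(0)D\theta_i,\quad a_i=\frac{F_i(z)}{F_i(0)}.\tag{2.1}$$
Throughout, we assume that $\sum_i\mathbb E|V_i(x)|^2<\infty$ and that
$$A=\sup_i|a_i|<\infty,\qquad \Lambda=\sup_ia_i-\inf_ia_i>0.$$
The last two conditions hold at every interior depth for the cosine modes of a uniformly stratified ocean.

Grid priors also arise from smooth processes, as in Proposition 1 of Su et al. (2026). Let $\delta_0$ be the unit mass at the origin, and take a smooth compactly supported $\phi$ with $\nabla\phi=D\delta_0$ on $\mathbb Z^2$. Then $\sum_y\theta_i(y)\phi(x-y)$ is a smooth Gaussian process whose gradient at the grid points is $D\theta_i$.

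The cost of the window is the *excess risk*
$$\mathcal E_r(x)=\mathbb E\,\big|\mathbb E\{Y(x)\mid Z\}-\mathbb E\{Y(x)\mid Z(y),\,y\in x+B_r\}\big|^2.\tag{2.2}$$
It equals the smallest mean squared error of any function of the window, minus that of the full conditional mean. Hence it is a lower bound on the excess error of every CNN with $r$ undilated, unit-stride $3\times3$ layers and any number of pointwise layers. This holds whatever the width of the network and the amount of independent training data. The network of Su et al. (2026) has $r=3$.

### 2.2 Covariance classes

Let $\mathbf C_i(x,y)=\operatorname{Cov}\{V_i(x),V_i(y)\}$, and let $\|\cdot\|$ be the sum of the absolute entries of a matrix. A prior has *range* $q$ if every $\mathbf C_i(x,y)$ vanishes for $|x-y|>q$. A grid prior is *$(M,\alpha)$-bandable*, where $M,\alpha>0$, if
$$\sup_x\sum_i\sum_{y:|y-x|>k}\|\mathbf C_i(x,y)\|\le Mk^{-\alpha}\quad\text{for all }k>0.\tag{2.3}$$
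This is the tail condition in class (3.4) of Su et al. (2026), applied to the modes and with both cross-covariances counted.

We call a prior *stationary* if each $\theta_i$ is stationary and has a spectral density. In that case $\mathcal E_r=\mathcal E_r(x)$ does not depend on $x$. We address three questions.

- **Q1.** Is the regression local for stationary priors, even when the spectrum vanishes?
- **Q2.** What is the best rate in $r$ that any local predictor can guarantee?
- **Q3.** What remains with noise, without stationarity, or without geostrophic balance?

## 3 Tapered regression for stationary modes

Frequencies $\xi$ range over $\mathbb R^2$ for the plane and over the torus $\mathbb T^2$ for the grid. Integrals and $L^1$ norms use the measure $d\xi/(2\pi)^2$. Let $\mathbf d(\xi)=\xi$ on the plane and $\mathbf d(\xi)=(\sin\xi_1,\sin\xi_2)^\top$ on the grid.

Under a stationary prior, $V_i$ has spectral matrix $f_i\boldsymbol\Pi$. Here $f_i\ge0$ is its energy spectrum and $\boldsymbol\Pi=\mathbf d\mathbf d^\top/|\mathbf d|^2$. Geostrophic balance makes $\boldsymbol\Pi$ common to all modes. The conditional mean of $Y$ is therefore the scalar Wiener filter
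$$T=\frac{\sum_ia_if_i}{S},\qquad S=\sum_if_i.$$
Where $S=0$, we set $T=\inf_i a_i+\Lambda/2$. Gaussian conditional means are linear projections, so
$$\mathcal E_r=\inf_{\mathbf W}\int S\,\operatorname{tr}\{(\mathbf W-T\mathbf I)\boldsymbol\Pi(\mathbf W-T\mathbf I)^*\},\tag{3.1}$$
where $\mathbf W$ ranges over finite sums $\sum_{x\in B_r}\mathbf A_xe^{\mathrm ix\cdot\xi}$ with matrix coefficients.

Even for smooth spectra, $T$ can be discontinuous at zeros of $S$. The next inequality shows that the weight $S$ compensates for this. Write
$$\Delta_u^2f(\xi)=f(\xi+u)-2f(\xi)+f(\xi-u),\qquad \Delta_u^3f(\xi)=\Delta_u^2f(\xi+u)-\Delta_u^2f(\xi).$$

**Proposition 1.** *Let $P,Q\ge0$ be integrable on $\mathbb R^d$ or $\mathbb T^d$. Let $\tau=P/(P+Q)$, with $\tau=1/2$ where both vanish. There is an absolute constant $C$ such that, for every $u\in\mathbb R^d$,*
$$\int(P+Q)\,(\Delta_u^2\tau)^2\le C\big(\|\Delta_u^3P\|_1+\|\Delta_u^3Q\|_1\big).$$

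To localize the filter, we fix a taper $\kappa$ with $\kappa(0)=1$, proportional to the self-convolution of a smooth even bump supported in the disc of radius $1/2$. Then $\kappa(x)=\int e^{\mathrm ix\cdot u}K(du)$ for a symmetric probability measure $K$ with a rapidly decreasing density. Multiplying the regression weights by $\kappa(x/r)$ gives the filter
$$T_r(\xi)=\int T(\xi+u/r)\,K(du).\tag{3.2}$$
Let $\Omega_3(f,t)=\sup_{|u|\le t}\|\Delta_u^3f\|_1$ be the third-order $L^1$ modulus of smoothness.

**Theorem 1.** *There is an absolute constant $C$ such that every stationary prior on the plane or the grid satisfies*
$$\mathcal E_r\le\int S\,(T_r-T)^2\le C\Lambda^2\sum_i\Omega_3(f_i,1/r).$$

Theorem 1 has the form of Jackson's inequality in approximation theory (DeVore and Lorentz, 1993). Its right side involves only the smoothness of the spectra. It needs no smoothness of $T$, no bound on the relative energies of the modes, and no information about spectral zeros (Q1).

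## 4 Limits of local learning for interior currents

We now show that third order is the best possible.

**Theorem 2.**

*(a) Let $r\ge q\ge5$. Over stationary priors on the plane, or on the grid, with range $q$ and $\mathbb E|Z(0)|^2=1$,*
$$\sup\mathcal E_r\asymp\Lambda^2\,(q/r)^3,$$
*with absolute constants.*

*(b) Let $\alpha>0$ and $r\ge1$. Over stationary $(M,\alpha)$-bandable grid priors,*
$$\sup\mathcal E_r\asymp\Lambda^2M\,r^{-\min(\alpha,3)},$$
*with constants depending only on $\alpha$.*

*The filter (3.2) attains both upper bounds. Both lower bounds need only two active modes.*

There is no logarithmic factor at $\alpha=3$. For the networks of Section 2.1, guaranteeing excess error $\delta\Lambda^2M$ over the class in (b) requires depth at least $c\,\delta^{-1/\min(\alpha,3)}$. Depth of order $\delta^{-1/3}$ is required even when the modes are independent beyond five grid cells (Q2).

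The extremal priors are simple. Let $U_0$ and $U_1$ be independent copies of a short-range geostrophic field, let $e_1=(1,0)$, and set
$$V_0(x)=(1-\rho)U_0(x),\qquad V_1(x)=\sqrt\rho\,\{U_1(x)-U_1(x+\lambda e_1)\}.$$
Along each row, this is the differenced form of the model behind exponential smoothing (Muth, 1960). The weak mode dominates only near the spectral zeros of the strong one. Those frequency bands have width about $(1-\rho)/\lambda$ and carry energy about $(1-\rho)^3$. A window of radius $r$ cannot resolve them when $1-\rho$ is of order $\lambda/r$.

These priors depend on $r$. Nearly the same loss occurs for a single prior at all radii.

**Theorem 3.**

*(a) For every $M,\alpha>0$, there is a stationary $(M,\alpha)$-bandable grid prior such that*
$$\mathcal E_r\ge c_\alpha\Lambda^2M\,\frac{r^{-\min(\alpha,3)}}{\log^2(r+1)}\quad\text{for all }r\ge1.$$

*(b) For every $\delta>0$, there are a stationary grid prior of finite range and a constant $c>0$ such that $\mathcal E_r\ge c\,r^{-3-\delta}$ for all $r\ge1$.*

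Part (b) needs two horizontal dimensions. In one variable, a bounded ratio of trigonometric polynomials is analytic, so each finite-range prior on $\mathbb Z$ has geometrically decaying excess risk.

## 5 Sensitivity to the assumptions

This section concerns the grid, and constants may depend on $\alpha$ and $(a_i)$. Let $Z^\epsilon=Z+\sqrt\epsilon\,e$, where $e$ is an independent standard white noise with values in $\mathbb R^2$. The covariance of $Z^\epsilon$ is bounded below by $\epsilon$, as in class (3.4) of Su et al. (2026). Define $\mathcal E_r^\epsilon(x)$ by (2.2) with $Z^\epsilon$ in place of $Z$.

### 5.1 Observation noise

**Proposition 2.** *Every stationary $(M,\alpha)$-bandable prior satisfies $\mathcal E_r^\epsilon\le CMr^{-\min(\alpha,3)}$ for all $\epsilon\ge0$ and $r\ge1$. The supremum over these priors has this order whenever $\epsilon\le cMr^{-\min(\alpha,3)}$.*

Thus the rate in Theorem 2(b) is also the best one that holds uniformly in the noise level.

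### 5.2 Nonstationary modes

Eddy covariances need not be stationary. Since the network is trained on a loss summed over locations, we consider the average
$$\bar{\mathcal E}_r^\epsilon=\limsup_{L\to\infty}\frac1{|B_L|}\sum_{x\in B_L}\mathcal E_r^\epsilon(x).$$
Let $\mathcal N(M,\alpha)$ be the class of all $(M,\alpha)$-bandable priors with $\sup_x\mathbb E|Z(x)|^2\le M$.

**Theorem 4.** *Let $r\ge1$.*

*(a) If $0<\epsilon\le M$, every prior in $\mathcal N(M,\alpha)$ satisfies*
$$\bar{\mathcal E}_r^\epsilon\le CM\Big(\frac{M}{\epsilon r^\alpha}\Big)^{1/(\alpha+1)}.$$

*(b) If $0\le\epsilon\le cMr^{-\alpha}$, some prior in $\mathcal N(M,\alpha)$ satisfies $\bar{\mathcal E}_r^\epsilon\ge cM$.*

As $\epsilon/M\to0$, a radius of order $(M/\epsilon)^{1/\alpha}$ is therefore necessary and sufficient to keep the average excess risk below a fixed small multiple of $M$ throughout the class. For noiseless data, no radius suffices uniformly.

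### 5.3 Unbalanced flow

**Proposition 3.** *Suppose the $V_i$ in (2.1) may be arbitrary independent, centered, stationary Gaussian vector fields. For every $r$, there are such fields satisfying (2.3) and $\mathbb E|Z(0)|^2\le M$ for which $\mathcal E_r\ge cM$.*

Hence neither stationarity nor geostrophic balance can be removed from Theorem 2(b) (Q3).

## 6 Discussion

The locality argument of Su et al. (2026) is valid for stationary geostrophic modes, and Theorem 2 gives its exact worst-case strength. The physics matters here: balance reduces a matrix regression to a bounded scalar filter. For nonstationary modes, bandability is not enough. More accurate surface data can then call for a larger receptive field, because weak distant signals become usable.

All bounds concern approximation error under a known prior on an unbounded domain. The upper bounds use the whole temperature field and do not include training error. The lower bounds are worst-case statements and do not show that the fitted network was inadequate for the surveyed eddy. We have not determined whether the logarithm in Theorem 3(a) or the exponent $1/(\alpha+1)$ in Theorem 4(a) is optimal.

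# Supplementary Material

## S1 Proof of Proposition 1

For $b\in\mathbb R$, $s\ge0$ and integrable $f\ge0$, define
$$\varphi(b,s)=\frac{b^2}{|b|+s},\qquad \mathcal J_u(f)=\int\varphi(\Delta_u^2f,f).$$
Here, and in the functions $\chi$ and $\psi$ below, $0/0=0$. Proposition 1 follows from Lemmas S2 and S4.

**Lemma S1.** *Let $(s_j)_{j\in\mathbb Z}$ be nonnegative, let $b_j=s_{j+1}-2s_j+s_{j-1}$, and let $t>0$. Suppose that $b_j\ge t$ throughout a finite integer interval $I$, or that $b_j\le-t$ throughout $I$. Then*
$$\sum_{j\in I}\frac t{t+s_j}\le7.$$

*Proof.* In the first case, let $j_0$ minimize $s_j$ on $I$. Moving away from $j_0$ within $I$, the first increment is nonnegative, and each later increment exceeds the previous one by at least $t$. Hence $s_j\ge tk(k-1)/2$ when $|j-j_0|=k$. The sum is at most
$$1+2\Big\{1+\sum_{k\ge2}\frac2{k(k-1)}\Big\}=7.$$

In the second case, take $I=\{1,\dots,n\}$. The sequence $s_j-tj(n+1-j)/2$ is concave on $\{0,\dots,n+1\}$ and nonnegative at both ends. Thus $s_j\ge tn/2$ on $I$, and the sum is at most $2$. ∎

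**Lemma S2.** *For every integrable $f\ge0$, $\mathcal J_u(f)\le14\|\Delta_u^3f\|_1$.*

*Proof.* Keep the notation of Lemma S1. Let $N(t)$ count the maximal intervals in $\{1,\dots,n\}$ on which $b_j>t$, together with those on which $b_j<-t$. Such an interval starts at $j+1\ge2$ only if $b_j\le t<b_{j+1}$ or $b_{j+1}<-t\le b_j$. Therefore
$$\int_0^\infty N(t)\,dt\le|b_1|+\sum_{j=1}^{n-1}|b_{j+1}-b_j|.$$
Since $\varphi(b,s)\le2\int_0^{|b|}t(t+s)^{-1}dt$, Lemma S1 gives
$$\sum_{j=1}^n\varphi(b_j,s_j)\le14\int_0^\infty N(t)\,dt.$$
Take $s_j=f(\xi+ju)$ and integrate over $\xi$. By translation invariance,
$$n\mathcal J_u(f)\le14\{4\|f\|_1+(n-1)\|\Delta_u^3f\|_1\}.$$
Divide by $n$ and let $n\to\infty$. ∎

The next lemma is a finite-difference analogue of the inequality $\int f'^4/f^3\le C\int f''^2/f$; compare Lions and Villani (1995). For $s,t\ge0$, put
$$\chi(s,t)=\frac{(t-s)^4}{(s+t)^3},\qquad\psi(s,t)=\frac{(t-s)^3}{(s+t)^2}.$$
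Write $f_\pm(\xi)=f(\xi\pm u)$.

**Lemma S3.** *For every integrable $f\ge0$, $\int\{\chi(f,f_+)+\chi(f,f_-)\}\le C\mathcal J_u(f)$.*

*Proof.* We first show that, for $s,t_+,t_-\ge0$ and $b=t_++t_--2s$,
$$\sum_\pm\{\chi(s,t_\pm)+8\psi(s,t_\pm)\}\le C\varphi(b,s).\tag{S1}$$
Suppose $|b|\ge s/2$. Both $\chi(s,t)$ and $|\psi(s,t)|$ are at most $s+t$, so the left side is at most $9(4s+b)\le81|b|$. Also $\varphi(b,s)\ge|b|/3$, which gives (S1).

Otherwise, by homogeneity, take $s=1$ and $|b|<1/2$. Write $t_\pm=1\pm v+b/2$, so that $|v|\le5/4$. The function $h(t)=t^3/(2+t)^2$ satisfies $|h'(t)|\le Ct^2$ for $|t|\le3/2$, and
$$h(v)+h(-v)=-\frac{8v^4}{(4-v^2)^2}\le-\frac{v^4}2.$$
Consequently,
$$\sum_\pm\psi(1,t_\pm)=\sum_\pm h(\pm v+b/2)\le-\frac{v^4}2+C(v^2+b^2)|b|\le-\frac{v^4}4+Cb^2.$$
Moreover, $\sum_\pm\chi(1,t_\pm)\le\sum_\pm(\pm v+b/2)^4\le2v^4+5b^2$. Since $\varphi(b,1)\ge2b^2/3$, (S1) follows.

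Apply (S1) to $(f,f_+,f_-)$ and integrate. Translation invariance and the antisymmetry of $\psi$ give $\int\psi(f,f_-)=\int\psi(f_+,f)=-\int\psi(f,f_+)$. The $\psi$ terms cancel. ∎

**Lemma S4.** *In the setting of Proposition 1, $\int(P+Q)(\Delta_u^2\tau)^2\le C\{\mathcal J_u(P)+\mathcal J_u(Q)\}$.*

*Proof.* By Lemma S3, it suffices to prove the pointwise bound
$$(P+Q)(\Delta_u^2\tau)^2\le C\sum_{f\in\{P,Q\}}\{\varphi(\Delta_u^2f,f)+\chi(f,f_+)+\chi(f,f_-)\}.\tag{S2}$$
This is trivial where $P+Q=0$. At any other point, rescale so that $P+Q=1$ there. Let $v$ be the largest of the four numbers $|f_\pm-f|$, and let $b$ be the larger of the two numbers $|\Delta_u^2f|$. Then $b\le2v$, and the sum in (S2) is at least
$$\max\Big\{\frac{v^4}{(2+v)^3},\frac{b^2}{1+b}\Big\}.$$

If $v\ge1/4$, this is bounded below by a positive constant, while $|\Delta_u^2\tau|\le2$. If $v<1/4$, the points $(P_\pm,Q_\pm)$ lie in the square of half-side $1/4$ about $(P,Q)$. On that square, $(p,q)\mapsto p/(p+q)$ has uniformly bounded first and second derivatives. Taylor's formula gives $|\Delta_u^2\tau|\le C(b+v^2)$. In both cases (S2) holds. ∎

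## S2 Proof of Theorem 1

We first check that $T_r$ uses only the window. On the grid, its Fourier coefficients are those of $T$ multiplied by $\kappa(x/r)$, so they vanish outside $B_r$.

On the plane, apply (3.2) to $T\mathbf 1\{|\xi|\le n\}$. The resulting filter integrates $Z$ against a continuous kernel supported in $B_r$. As $n\to\infty$, these filters converge boundedly and pointwise to $T_r$, and hence in $L^2(S)$. In both cases, (3.1) gives $\mathcal E_r\le\int S(T_r-T)^2$.

For any $P,Q,\tau$ as in Proposition 1, define $\tau_r$ as in (3.2). The symmetry of $K$ gives $\tau_r-\tau=\frac12\int\Delta_{u/r}^2\tau\,K(du)$. By Jensen's inequality and Lemma S4,
$$\int(P+Q)(\tau_r-\tau)^2\le C\int\{\mathcal J_{u/r}(P)+\mathcal J_{u/r}(Q)\}\,K(du).\tag{S3}$$

Now let $t_i=(a_i-\inf_ja_j)/\Lambda\in[0,1]$, and choose
$$P=\sum_it_if_i,\qquad Q=\sum_i(1-t_i)f_i.\tag{S4}$$
Then $S=P+Q$ and $T_r-T=\Lambda(\tau_r-\tau)$. By Lemma S2 and the standard inequality $\Omega_3(f,st)\le(1+s)^3\Omega_3(f,t)$,
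$$\mathcal J_{u/r}(P)+\mathcal J_{u/r}(Q)\le14(1+|u|)^3\sum_i\Omega_3(f_i,1/r).$$
Since $K$ has a finite third moment, (S3) proves the theorem. ∎

## S3 Upper bounds in Theorem 2

### S3.1 Finite range

Fix a Schwartz function $\phi$ on $\mathbb R^2$ whose Fourier transform equals one on the unit disc. Put $\phi_q(\xi)=q^2\phi(q\xi)$. The inverse Fourier transform of $f_i$ is $\operatorname{tr}\mathbf C_i(x,0)$, which vanishes for $|x|>q$. Hence $f_i=f_i*\phi_q$, with convolution over $\mathbb R^2$ in both settings. It follows that
$$\|\Delta_u^3f_i\|_1\le\|f_i\|_1\int_{\mathbb R^2}|\Delta_u^3\phi_q(\xi)|\,d\xi\le C(q|u|)^3\|f_i\|_1.$$
Since $\sum_i\|f_i\|_1=\mathbb E|Z(0)|^2$, Theorem 1 gives the upper bound in (a).

### S3.2 Bandable covariances

Under (2.3), the functions $P$ and $Q$ in (S4) satisfy the hypothesis of the next lemma. Substituting its conclusion into (S3) gives the upper bound in (b).

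**Lemma S5.** *Let $f(\xi)=\sum_{h\in\mathbb Z^2}c_he^{\mathrm ih\cdot\xi}\ge0$, with $\sum_{|h|>k}|c_h|\le Mk^{-\alpha}$ for all $k>0$. Then $\mathcal J_u(f)\le C_\alpha M|u|^{\min(\alpha,3)}$ for all $u$.*

*Proof.* If $\alpha<3$, Lemma S2 applies together with
$$\|\Delta_u^3f\|_1\le\sum_h|c_h|\min(2,|u||h|)^3\le M|u|^\alpha\int_0^23s^{2-\alpha}ds.$$

If $\alpha>3$, the hypothesis also holds with exponent $3$. This is clear for $k\ge1$. For $k<1$, the tail equals $\sum_{h\ne0}|c_h|$, which is at most $M$, as is seen by letting $k\uparrow1$.

It remains to treat $\alpha=3$. We use nonnegativity to select a local scale, in the manner of Fefferman and Phong (1978). Assume $u\ne0$ and rescale $f$ so that $M|u|^3=1$. For fixed $\xi$, write
$$g(t)=f(\xi+tu)=\sum_h\gamma_he^{\mathrm i\nu_ht}\ge0,\qquad\text{so that}\quad\sum_{|\nu_h|>s}|\gamma_h|\le s^{-3}\quad(s>0).$$
Let $b_j=\Delta_1^2g(j)$. Call $j$ *critical* if $\varphi(b_j,g(j))>1$. In that case $H=|b_j|>1$ and $g(j)<H^2$.

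*Step 1: the second difference is stable near a critical index.* We claim that, for an absolute $c_0\in(0,1]$ and every critical $j$,
$$|b_{j+k}-b_j|\le H/2\quad\text{whenever }|k|\le c_0H.\tag{S5}$$
Take $j=0$. Split $g=g_1+g_2$, where $g_1$ contains the terms with $|\nu_h|\le1/H$. Both parts are real. Integrating the tail bound gives
$$\sup|g_1^{(4)}|\le\frac4H,\qquad\sum_{|\nu_h|>1/H}|\nu_h|^p|\gamma_h|\le\frac{3H^{3-p}}{3-p}\quad(0\le p<3).$$
Take $p=0,2,5/2$ and use $|e^{\mathrm it}-1|\le\sqrt{2|t|}$. This yields
$$|g_2|\le H^3,\qquad|\Delta_1^2g_2|\le3H,\qquad|\Delta_1^2g_2(k)-\Delta_1^2g_2(0)|\le6\sqrt{2|k|H}.$$
Thus $g_1\ge-H^3$ and $|g_1(0)|\le2H^3$. Also
$$|g_1''(0)|\le|\Delta_1^2g_1(0)|+\tfrac1{12}\sup|g_1^{(4)}|\le5H.$$

Let $\ell(t)=g_1'(0)t+g_1'''(0)t^3/6$. Taylor's formula and the preceding bounds give $\ell\ge-CH^3$ on $[-2H,2H]$. Since $\ell$ is odd, $|\ell|\le CH^3$ there. The identity $\ell(2H)-2\ell(H)=g_1'''(0)H^3$ then gives $|g_1'''(0)|\le C$, and hence $|g_1'''|\le C$ on $[-2H,2H]$. For $|k|\le H$, we obtain
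$$|b_k-b_0|\le C|k|+6\sqrt{2|k|H}.$$
This proves (S5) for small enough $c_0$.

*Step 2: covering.* For critical $j$, let $I_j$ be the set of integers within $c_0H$ of $j$, so that $|I_j|\ge c_0H$. By (S5), the $b_k$ have one sign on $I_j$ and satisfy $H/2\le|b_k|\le3H/2$. Lemma S1 with $t=H/2$ gives
$$\sum_{k\in I_j}\varphi(b_k,g(k))\le9t\sum_{k\in I_j}\frac t{t+g(k)}\le63t\le C|I_j|.$$

Among the intervals $I_j$ with critical $j\in\{1,\dots,n\}$, choose a minimal family that covers those indices. By minimality, no integer lies in three of them. All lie in $[1-L,n+L]$, where $L=4\sup f$. Each noncritical index contributes at most one, so
$$\sum_{j=1}^n\varphi(b_j,g(j))\le n+C(n+2L).$$
Integrate over $\xi$, divide by $n$, and let $n\to\infty$. This gives $\mathcal J_u(f)\le C$. ∎

## S4 Lower bounds in Theorems 2 and 3

### S4.1 A family of two-mode priors

Relabel the modes so that $|a_0-a_1|\ge\Lambda/2$, and set all other modes to zero. On the grid, let $\zeta$ be white noise. On the plane, let $\zeta$ be white noise convolved with a smooth bump supported in the unit disc.

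Normalize $U=D\zeta$ so that $\mathbb E|U(0)|^2=1$. It has range $2$. Write its spectral matrix as $g\boldsymbol\Pi$, and put $m(\xi_2)=\int g(\xi)\,d\xi_1/(2\pi)$. On the grid, $m=1/2+\sin^2\xi_2\ge1/2$.

Let $\beta,\rho,\lambda$ be even measurable functions of $\xi_2$, with $\beta\ge0$ bounded, $\rho\in[0,1]$ and $\lambda\in\{3,4,\dots\}$. Filtering two independent copies of $\zeta$ gives a stationary prior with
$$f_0=\beta(1-\rho)^2g,\qquad f_1=\beta\rho\,|1-e^{\mathrm i\lambda\xi_1}|^2g.\tag{S6}$$

**Lemma S6.** *With $J=\lfloor(r+2)/\lambda\rfloor+1$, the prior (S6) satisfies*
$$\mathcal E_r\ge\frac{\Lambda^2}8\int\beta\,m\,(1-\rho)^3\rho^{2J}\,\frac{d\xi_2}{2\pi}.$$

*Proof.* Fix $\mathbf W$ in (3.1), and fix $\xi_2$ with $\beta>0$ and $\rho<1$. Put $w=e^{\mathrm i\lambda\xi_1}$. Then $S=\beta|1-\rho w|^2g$. Where $S>0$,
$$(T-a_1)(1-\rho\bar w)=(a_0-a_1)(1-\rho)^2\sum_{j\ge0}\rho^jw^j.\tag{S7}$$
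For matrix functions of $\xi_1$, use the semi-inner product
$$\langle\mathbf A,\mathbf B\rangle=\int\operatorname{tr}(\mathbf A\,g\boldsymbol\Pi\,\mathbf B^*)\,\frac{d\xi_1}{2\pi}.$$
The $\xi_1$ integral in (3.1) is $\beta$ times the squared seminorm of $(\mathbf W-T\mathbf I)(1-\rho\bar w)$.

Since $U$ has range $2$, constant matrix multiples of $e^{\mathrm it\xi_1}$ and $e^{\mathrm it'\xi_1}$ are orthogonal when $|t-t'|>2$. The function $(\mathbf W-a_1\mathbf I)(1-\rho\bar w)$ contains only frequencies $t\le r$. Because $J\lambda>r+2$ and $\lambda\ge3$, each term of (S7) with $j\ge J$ is orthogonal to this function and to every other term of (S7). Finally, $\langle w^j\mathbf I,w^j\mathbf I\rangle=m$. The $\xi_1$ integral is therefore at least
$$\beta m(a_0-a_1)^2(1-\rho)^4\frac{\rho^{2J}}{1-\rho^2}\ge\frac{\Lambda^2}8\beta m(1-\rho)^3\rho^{2J}.$$
Integrate over $\xi_2$ and take the infimum over $\mathbf W$. ∎

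### S4.2 Completion of the proof of Theorem 2

Take $\beta$ and $\lambda$ constant, and let $\rho=1-1/(2J)$. Then $\rho^{2J}\ge1/4$, so
$$\mathcal E_r\ge\frac{\Lambda^2\beta}{256J^3}.\tag{S8}$$
This prior has range $\lambda+2$, and $\mathbb E|Z(0)|^2=\beta(1+\rho^2)$.

For (a), take $\lambda=\lfloor q\rfloor-2\ge q/2$ and $\beta=1/(1+\rho^2)\ge1/2$. Then $J\le4r/q$, and (S8) gives the claim.

For (b), note that $\sum_{i,y}\|\mathbf C_i(0,y)\|\le C\beta$ and that the range is at most $2\lambda$. Hence (2.3) holds with $\beta=c_\alpha M\lambda^{-\alpha}$. The choice $\lambda=3$ gives $J\le2r$ and $\mathcal E_r\ge c\Lambda^2Mr^{-3}$. The choice $\lambda=r+3$ gives $J=1$ and $\mathcal E_r\ge c\Lambda^2Mr^{-\alpha}$. ∎

### S4.3 Proof of Theorem 3

First take $\lambda=3$ and $\beta$ constant, so that $2\le J\le2r$. Lemma S6 gives
$$\mathcal E_r\ge c\Lambda^2\beta J^{-3}\,\operatorname{Leb}\Big\{\xi_2:\frac1{4J}\le1-\rho(\xi_2)\le\frac1{2J}\Big\}.\tag{S9}$$

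*Part (b).* Choose an integer $n\ge1/(2\delta)$ and let $1-\rho=\sin^{2n}(\xi_2/2)$. The matrices $f_i\boldsymbol\Pi$ are trigonometric polynomials, so the prior has finite range. The set in (S9) has measure at least $(2J)^{-1/(2n)}-(4J)^{-1/(2n)}$. This proves (b).

*Part (a) for $\alpha\ge3$.* Let $1-\rho=\exp\{-1/|\sin(\xi_2/2)|\}$, with $\rho(0)=1$. The matrices $f_i\boldsymbol\Pi$ are infinitely differentiable, so (2.3) holds with $\beta=c_\alpha M$. The set in (S9) has measure at least
$$\frac1{\log(2J)}-\frac1{\log(4J)}\ge\frac c{\log^2(r+1)}.$$

*Part (a) for $\alpha<3$.* Let $\rho=1/2$. For each $l\ge2$, translate and dilate a fixed smooth nonnegative bump to fit the interval $(1/(l+1),1/l)$. Reflect it to obtain an even function $\eta_l$. Then
$$\int\eta_l\asymp l^{-2},\qquad|\hat\eta_l(n)|\le Cl^{-2}(1+|n|/l^2)^{-5}.$$
In particular, $\sum_n|\hat\eta_l(n)|\le C$ and $\sum_n|n|^\alpha|\hat\eta_l(n)|\le Cl^{2\alpha}$.

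Set $\beta=\beta_0\sum_l2^{-l\alpha}\eta_l$. Let $\lambda=2^l$ on the support of $\eta_l$ and $\lambda=3$ elsewhere. The $l$th part of $f_i\boldsymbol\Pi$ is $\beta_02^{-l\alpha}\eta_l$ times a trigonometric polynomial with bounded coefficient sum and with lags of length at most $2^{l+1}$. The left side of (2.3) is therefore at most
$$C\beta_0\sum_l2^{-l\alpha}\big[\mathbf 1\{2^{l+2}>k\}+l^{2\alpha}k^{-\alpha}\big]\le C_\alpha\beta_0k^{-\alpha}.$$
So (2.3) holds with $\beta_0=c_\alpha M$.

Given $r$, take the least $l$ with $2^l>r+2$. Then $2^l\le6r$, and $J=1$ on the support of $\eta_l$. Lemma S6 gives $\mathcal E_r\ge c\Lambda^2M2^{-l\alpha}l^{-2}$, as required. ∎

## S5 Proofs for Section 5

### S5.1 Proof of Proposition 2

The case $\epsilon=0$ is Theorem 2(b). For $\epsilon>0$, the field $Z^\epsilon$ has spectral matrix $S\boldsymbol\Pi+\epsilon\mathbf I\preceq(S+\epsilon)\mathbf I$. The optimal filter is the real symmetric matrix
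$$\mathbf T=\frac{\sum_ia_if_i\boldsymbol\Pi}{S+\epsilon}.$$
Taper it entrywise as in (3.2). Then $\mathcal E_r^\epsilon\le\int(S+\epsilon)\|\mathbf T_r-\mathbf T\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

For a fixed unit vector $v$, define
$$P,\,Q=\frac12\Big\{S+\epsilon\pm\sum_i\frac{a_i}A\,v^\top f_i\boldsymbol\Pi v\Big\}.$$
Both functions are nonnegative, $P+Q=S+\epsilon$, and $v^\top\mathbf Tv=A\{2P/(P+Q)-1\}$. By (2.3), both satisfy the hypothesis of Lemma S5, because $\epsilon$ affects only their constant terms. Thus (S3) gives
$$\int(S+\epsilon)\{v^\top(\mathbf T_r-\mathbf T)v\}^2\le CMr^{-\min(\alpha,3)}.$$
The three choices $v=(1,0)$, $(0,1)$ and $(1,1)/\sqrt2$ control every entry of a symmetric matrix. This proves the upper bound.

Adding noise cannot decrease the optimal local risk. It increases the optimal full risk by at most $2A^2\epsilon$, as is seen by applying the noiseless filter $T$ to $Z^\epsilon$. Hence $\mathcal E_r^\epsilon\ge\mathcal E_r-2A^2\epsilon$, and Theorem 2(b) gives the lower bound. ∎

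### S5.2 Proof of Theorem 4(a)

By scaling, take $M=1$. Let $\Gamma$ be the covariance operator of the $\mathbb R^4$-valued field $(Y,Z^\epsilon)$ on $\ell^2$. Its absolute row sums are bounded, so its operator norm is at most $C$.

*Step 1: reduction to finite range.* Fix $q\ge1$. By (2.3), deleting the entries at distance greater than $q$ changes $\Gamma$ by at most $\delta=Cq^{-\alpha}$ in operator norm. Adding $\delta I$ to the result gives a covariance $\Gamma'$ of range $q$ with
$$\Gamma\preceq\Gamma'\preceq\Gamma+2\delta I.$$
The risk of a linear predictor is monotone in the joint covariance. So the optimal local risk under $\Gamma$ is at most that under $\Gamma'$.

The optimal full predictor under $\Gamma$ has bounded variance, and $\operatorname{Cov}(Z^\epsilon)\succeq\epsilon I$. Its squared coefficients therefore sum to at most $C/\epsilon$. Using this predictor under $\Gamma'$ raises its risk by at most $C\delta/\epsilon$. Together, these facts give
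$$\mathcal E_r^\epsilon(x)\le\mathcal E_r'(x)+Cq^{-\alpha}/\epsilon,\tag{S10}$$
where $\mathcal E_r'$ is the excess risk for a Gaussian field $(Y',Z')$ with covariance $\Gamma'$.

*Step 2: a boundary count.* This step is analogous to area laws for lattice systems (Eisert et al., 2010). Let $R$ be a square of $r\times r$ sites. Let $R^\circ$ consist of its sites at distance greater than $q$ from the complement, so that $|R\setminus R^\circ|\le4qr$.

Let $\mathcal H$, $\mathcal H_R$ and $\mathcal H_{R^\circ}$ be the closed spans of the coordinates of $Z'$ on $\mathbb Z^2$, $R$ and $R^\circ$. Write $\mathcal P_R$ for the projection onto $\mathcal H_R$, and $\mathcal P$ for the projection onto $\mathcal H\ominus\mathcal H_R$. The space $\mathcal B=\mathcal H_R\ominus\mathcal H_{R^\circ}$ has dimension at most $2|R\setminus R^\circ|$.

Let $\zeta$ be a coordinate of $Z'$ outside $R$. It is orthogonal to $\mathcal H_{R^\circ}$, so $\mathcal P_R\zeta\in\mathcal B$. Let $\eta$ be a linear combination of coordinates of $Y'$ on $R^\circ$. Then $\eta\perp\zeta$. If also $\eta\perp\mathcal B$, then $\eta\perp\zeta-\mathcal P_R\zeta$ for every such $\zeta$, and hence $\mathcal P\eta=0$.

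It follows that the linear map
$$(c_x)_{x\in R}\longmapsto\mathcal P\sum_{x\in R}c_x^\top Y'(x)$$
has rank at most $\dim\mathcal B+2|R\setminus R^\circ|\le16qr$. Its operator norm is at most $C$, so its squared Hilbert–Schmidt norm is at most $Cqr$. Since $R\subset x+B_r$ for each $x\in R$,
$$\sum_{x\in R}\mathcal E_r'(x)\le\sum_{x\in R}\mathbb E|\mathcal PY'(x)|^2\le Cqr.$$
Tile the grid by such squares and use (S10). This gives $\bar{\mathcal E}_r^\epsilon\le C(q/r+q^{-\alpha}/\epsilon)$. The choice $q=(r/\epsilon)^{1/(\alpha+1)}\ge1$ completes the proof. ∎

### S5.3 Proof of Theorem 4(b)

Relabel the modes so that $a_0\ne a_1$. For $y\in3\mathbb Z^2$, let $b_y=D\delta_y$. These velocity patterns have unit $\ell^2$ norm and disjoint supports, each consisting of the four neighbors of $y$.

For $x\in9\mathbb Z^2$, put $x'=x+3e_1$ and $x''=x+(9r+6)e_1$. All these sites are distinct. Take independent standard normal variables $\eta_x,\eta_x',\eta_x''$, let $\sigma=r^{-\alpha/2}$, and define
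$$V_0=\sum_{x\in9\mathbb Z^2}\eta_x(b_x+\sigma b_{x'}),\qquad V_1=\sum_{x\in9\mathbb Z^2}\{\eta_x'b_x+\sigma\eta_x''(b_{x'}+b_{x''})\}.$$
These are independent gradient fields with bounded variances. Each site is correlated with a bounded number of others. Beyond distance $5$, covariances have size at most $C\sigma^2$, and they vanish beyond distance $14r$. The prior therefore belongs to $\mathcal N(M_0,\alpha)$ for a constant $M_0$ depending only on $\alpha$.

On the four neighbors of $x$, the target is $(a_0\eta_x+a_1\eta_x')b_x$. The windows around these sites miss the support of $b_{x''}$. They depend on $(\eta_x,\eta_x',\eta_x'')$ only through $\eta_x+\eta_x'$ and $\eta_x+\eta_x''$. Given these two sums, $\eta_x$ has variance $1/3$. The four local risks thus sum to at least $(a_0-a_1)^2/3$.

With the whole field, we can form $z_y=\langle Z^\epsilon,b_y\rangle$ and the statistic
$$a_1z_x+(a_0-a_1)(z_{x'}-z_{x''})/\sigma.$$
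It estimates $a_0\eta_x+a_1\eta_x'$ with mean squared error $a_1^2\epsilon+2(a_0-a_1)^2\epsilon r^\alpha$. Excess risks at the other sites are nonnegative, so
$$\bar{\mathcal E}_r^\epsilon\ge\frac1{81}\Big\{\frac{(a_0-a_1)^2}3-C\epsilon r^\alpha\Big\}.$$
Multiplying all variances by $M/M_0$ proves the claim. ∎

### S5.4 Proof of Proposition 3

Again take $a_0\ne a_1$. Let $\eta,\eta',\eta''$ be independent standard white noises on $\mathbb Z^2$. With $\lambda=2r+1$ and $\sigma=\lambda^{-\alpha/2}$, set
$$V_0(x)=\begin{pmatrix}\eta(x)\\ \sigma\eta(x)\end{pmatrix},\qquad V_1(x)=\begin{pmatrix}\eta'(x)\\ \sigma\{\eta''(x)-\eta''(x+\lambda e_1)\}\end{pmatrix}.$$
The required bounds hold with $M=5$. The first coordinate of $Y(0)-a_1Z(0)$ is $(a_0-a_1)\eta(0)$.

The observations at distinct sites of $B_r$ are independent. Given them, $\eta(0)$ has variance $(1+1+1/2)^{-1}=2/5$.

The whole field provides two independently corrupted copies of $\eta$, with noise spectra $1$ and $s=2-2\cos(\lambda\xi_1)$. The conditional variance is then
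$$\int\frac s{1+2s}=\frac12-\frac1{4\pi}\int_{-\pi}^{\pi}\frac{dt}{5-4\cos t}=\frac13.$$
Hence $\mathcal E_r\ge(a_0-a_1)^2/15$. Multiplying all variances by $M/5$ completes the proof. ∎
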